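# Per-claim XL-insurance is optimal among no-sabotage treaties under contorted Wasserstein pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the design of a (re)insurance treaty for a sequence of claims. The payment may be any function of the claims that satisfies the no-sabotage condition. The premium is the largest expected payment over an ambiguity set, with no further loading. Let this set be a ball in the nested contorted Wasserstein distance around an i.i.d. baseline model. We prove that every treaty is dominated, for all risk-averse buyers at once, by a treaty that settles each claim separately. The latter is of excess-of-loss (XL) type: its marginal indemnity is a multiple of the derivative of the contortion, capped at one.

We then let the claims be i.i.d. with an unknown distribution and admit all experience-rated no-sabotage treaties under which the insurer expects no loss at any bounded stopping time. Assume that the ambiguity sets are convex and compact, the insurer's is uniformly integrable, and the buyer's income lies in the non-degenerate range. Then a fixed per-claim treaty attains the best ruin exponent. Under a moment condition, no other treaty saves more than a bounded amount of capital. For regularly varying claims with finite mean and a superlinear contortion, the XL treaty makes ruin exponentially unlikely. Under the ordinary Wasserstein distance, no acceptable treaty improves the order of the ruin probability unless full cover is affordable.

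**JEL code.** G22, D81.

**Keywords:** excess-of-loss reinsurance, model ambiguity, nested distance, increasing convex order, ruin probability.

## 1 Introduction

The theory of optimal insurance goes back to Borch (1962) and Arrow (1963). For a portfolio of claims with a commonly known distribution, it recommends a contract written on the total loss; see also Raviv (1979). In practice, however, much reinsurance is written claim by claim, as a quota share, an excess-of-loss (XL) cover or a combination of the two (Centeno (1985), Albrecher et al. (2017)). The classical arguments for XL concern the adjustment coefficient (Gerber (1979)) or the convex order (Denuit and Vermandele (1998), Cai and Wei (2012)). They compare XL only with other treaties that act on each claim separately, so the per-claim form is an assumption of these results.

A second line of research drops the hypothesis that the loss distribution is known. With catastrophe losses in mind, Birghila and Pflug (2019) introduced the contorted Wasserstein distance, which gives more weight to deviations in the tail. They studied layers on the accumulated loss, and they called the excess of the worst-case premium over the baseline premium the *ambiguity premium*. Robust contracts on a single or total loss were investigated further by Birghila et al. (2023), Boonen and Jiang (2025), Jiang et al. (2026) and Bernard et al. (2026). Dynamic models with an ambiguity-averse reinsurer, such as Kroell et al. (2023), start from per-claim contracts. In both cases, the way in which several claims enter the treaty is fixed in advance.

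The aim of this paper is to derive the per-claim form from ambiguity. The insurer charges the ambiguity premium, and all no-sabotage treaties compete. These include stop-loss covers, aggregate deductibles and limits, and largest-claims covers. There are two main results.

In the first, the baseline is i.i.d., and the insurer allows the claim distribution to drift within a contorted Wasserstein budget. Theorem 3.1 shows that every treaty is dominated by one that pays
$$\int_0^x\min\{1,L\varphi'(t)\}\,dt$$
on each claim $x$. Here $\varphi$ is the convex contortion and $L\ge0$ is a constant. This holds for every number of claims, every baseline with finite mean and every risk-averse buyer, who may have a nested ambiguity ball of her own. The ambiguity premium is the only loading, and there is no premium budget. To our knowledge, this is the first preference-free optimality theorem for per-claim XL treaties in which the competitors need not be of per-claim form.

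In the second, the claim distribution is unknown but constant, so a long-term treaty can learn it. Theorem 4.1 shows that learning is of little use for solvency. Suppose that the ambiguity sets are convex and compact, that the insurer's is uniformly integrable, and that the insurer must expect no loss whenever the treaty is terminated. For incomes in the non-degenerate range, a fixed per-claim treaty then has the optimal ruin exponent. Under a moment condition it is optimal up to a bounded amount of initial capital. Corollary 4.1 identifies this treaty for heavy-tailed claims and superlinear contortions. Proposition 4.2 shows that the protection it gives cannot be obtained under the ordinary Wasserstein distance.

Several tools are borrowed. The link between Wasserstein ambiguity and Lipschitz regularization is known from Mohajerin Esfahani and Kuhn (2018) and Blanchet and Murthy (2019). The recursion in section 3 is a case of the causal duality of Jiang (2024), and we prove the part we need. Section 4 uses entropy projection in the spirit of Csiszár (1984), together with Lundberg's change of measure. For a known model, the asymptotic optimality of constant strategies appears in Gaier et al. (2003) for investment and in Schmidli (2008), Chapter 4, for per-claim reinsurance. In agency theory, Holmström and Milgrom (1987) and Carroll (2015) derive simple contracts from exponential utility and from robustness, respectively.

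Section 2 collects the notation. Section 3 formulates and solves the design problem for finitely many claims. Section 4 treats i.i.d. alternative models and the ruin probability. Section 5 gives an example in closed form. Two proofs and the quoted theorems are in the appendix.

## 2 Preliminaries and notations

For a distribution $G$ on $\mathbb R_+$ we write $\bar G=1-G$ and $E_Gf=\int f\,dG$, and $G^{-1}$ is its quantile function. The baseline claim distribution $F$ has finite mean $\mu$. It may have atoms, for instance at zero. For a vector $x$ we put $x_{<k}=(x_1,\dots,x_{k-1})$ and define $x_{\le k}$ likewise. Vectors are ordered componentwise.

**Risk-averse functionals.** For integrable random variables, $A\le_{icx}B$ means that $E(A-t)^+\le E(B-t)^+$ for all $t$.

**Definition 2.1.** A functional $\rho$ of the distribution of an integrable loss, with values in $(-\infty,\infty]$, is *risk averse* if $A\le_{icx}B$ implies $\rho(A)\le\rho(B)$.

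Examples are the average value-at-risk $\mathrm{AV@R}_\alpha$, all concave distortion risk measures, and $Ev(\cdot)$ for non-decreasing convex $v$.

**Contorted Wasserstein distance.**

**Definition 2.2.** A *contortion* is a convex non-decreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ and $\varphi\not\equiv0$. Its right derivative is $\varphi'$. We set
$$WD_\varphi(G,H)=\inf_{X\sim G,\,Y\sim H}E|\varphi(X)-\varphi(Y)|=\int_0^\infty|\bar G-\bar H|\,\varphi'\,dx$$
and $B_\varphi(\epsilon)=\{G:WD_\varphi(G,F)\le\epsilon\}$.

The infimum is attained by the comonotone coupling. If $\varphi$ vanishes near zero, $WD_\varphi$ is only a pseudo-distance. The choice $\varphi=\mathrm{id}$ gives the ordinary Wasserstein distance. Birghila and Pflug (2019) use
$$\varphi(x)=x\quad(x\le x_q),\qquad \varphi(x)=x_q^{1-s}x^s\quad(x>x_q).\tag{1}$$
Whenever $\varphi'(b)>0$,
$$\int_b^\infty\bar G\,dx\le\int_b^\infty\bar F\,dx+\frac{WD_\varphi(G,F)}{\varphi'(b)}.\tag{2}$$
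Hence the means are bounded on $B_\varphi(\epsilon)$. The ball is convex and, by Fatou's lemma, weakly closed, so it is weakly compact. It is uniformly integrable if $\varphi'(x)\to\infty$, in which case we call $\varphi$ *superlinear*.

**Models for several claims.** A *model* is the distribution $P$ of a vector $X\in\mathbb R_+^n$. The baseline model is the product $F^n$.

**Definition 2.3.** The *nested* and *marginal* distances of $P$ from $F^n$ are
$$ND_\varphi(P)=\frac1n\sum_{k=1}^nE\,WD_\varphi\big(\mathrm{Law}(X_k\mid X_{<k}),F\big),\qquad MD_\varphi(P)=\frac1n\sum_{k=1}^nWD_\varphi\big(\mathrm{Law}(X_k),F\big).$$

The first is the nested distance of Pflug and Pichler (2012) for the cost $\frac1n\sum_k|\varphi(x_k)-\varphi(y_k)|$. By Jensen's inequality,
$$E\,WD_\varphi\big(\mathrm{Law}(X_k\mid\mathcal G),F\big)\ \text{ is non-decreasing in the $\sigma$-field }\mathcal G.\tag{3}$$
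Thus $MD_\varphi\le ND_\varphi$. Conditioning on the component of a mixture also shows that $ND_\varphi$ is convex in $P$.

## 3 Problem formulation

A treaty pays $I(x)$ when the claims are $x=(x_1,\dots,x_n)$. The admissible set $\mathcal I_n$ consists of all $I$ with $I(0)=0$ that satisfy the no-sabotage condition
$$0\le I(y)-I(x)\le\sum_k(y_k-x_k)\qquad\text{for }x\le y.\tag{4}$$
In words, neither the payment nor the retained loss falls when a claim grows. A treaty is *per-claim* if $I(x)=\sum_ki(x_k)$ for some $i\in\mathcal I_1$.

The insurer has a set $\mathcal M$ of models. The premium and the buyer's total cost are
$$\pi(I)=\sup_{P\in\mathcal M}E_PI,\qquad C_I(x)=\sum_kx_k-I(x)+\pi(I).$$

**Assumption 3.1.** For some contortion $\varphi$ and some $\epsilon>0$,
$$\{P:ND_\varphi(P)\le\epsilon\}\subset\mathcal M\subset\{P:MD_\varphi(P)\le\epsilon\}.$$

The usual Wasserstein ball around $F^n$ for the cost $\frac1n\sum_k|\varphi(x_k)-\varphi(y_k)|$ also satisfies this assumption. For the first inclusion, couple the claims successively through their conditional quantile functions. For the second, pass to marginals.

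The buyer has a risk-averse functional $\rho$, a contortion $\chi$ and a radius $\delta\ge0$. Writing $\rho^P$ for the evaluation under $P$, her problem is
$$\inf_{I\in\mathcal I_n}\ \sup_{ND_\chi(P)\le\delta}\rho^P(C_I).\tag{P}$$
If $\chi=\mathrm{id}$ and $\delta=0$, she trusts the baseline.

**Definition 3.1.** For $L\ge0$, the *contorted XL treaty* is the per-claim treaty with indemnity and retention
$$i_L(x)=\int_0^x\min\{1,L\varphi'(t)\}\,dt,\qquad r_L(x)=x-i_L(x).$$
Its *priority* is $M_L=\inf\{x:L\varphi'(x)\ge1\}\in[0,\infty]$. We put
$$p_L=E_Fi_L+L\epsilon,\qquad C_L(x)=\sum_kr_L(x_k)+np_L.$$

The treaty pays $L\varphi(x)$ up to the priority and all of the excess above it. Since $E_Gi_L\le E_Fi_L+L\,WD_\varphi(G,F)$, its premium is at most $np_L$. Its total cost is therefore at most $C_L$.

**Theorem 3.1.** Let assumption 3.1 hold. For every $I\in\mathcal I_n$ there is an $L\ge0$ with the following properties.

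1. For all risk-averse $\rho$, all contortions $\chi$ and all $\delta\ge0$,
$$\sup_{ND_\chi(P)\le\delta}\rho^P(C_L)\le\sup_{ND_\chi(P)\le\delta}\rho^P(C_I).$$
In particular, (P) reduces to a minimization over the single parameter $L$.
2. Let $v$ be increasing and strictly convex. If $I$ minimizes $E_{F^n}v(C_I)$ over $\mathcal I_n$ and the minimum is finite, then $C_I=C_L$ almost surely under $F^n$.

*Proof.* We first bound $C_I$ from below, for every claim vector, by $C_L$ plus a baseline martingale whose increments are non-decreasing in the current claim. We then show that such a martingale can only add risk.

*Step 1: the choice of $L$.* The function $h(t)=\sup\{E_PI:ND_\varphi(P)\le t\}$ is finite by (2). It is non-decreasing, and it is concave because $ND_\varphi$ is convex. Let $nL\ge0$ be a supergradient of $h$ at $\epsilon$. Since $h(\epsilon)\le\pi(I)$,
$$E_PI-nL\,ND_\varphi(P)\le\pi(I)-nL\epsilon\qquad\text{whenever }ND_\varphi(P)<\infty.\tag{5}$$

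*Step 2: a backward recursion.* Let $J\subset\mathbb Q_+$ be finite with $0\in J$. Put $V_n^J=I$ and
$$V_{k-1}^J(x_{<k})=\int\max_{z\in J}\Big[V_k^J(x_{<k},x\vee z)-L\big(\varphi(x\vee z)-\varphi(x)\big)\Big]dF(x).$$
These functions are finite and satisfy (4), since (4) is preserved by maxima and averages.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$. Define $Y_k=X_k\vee z$ successively, with $z$ the smallest maximizer at $(Y_{<k},X_k)$. Then
$$V_0^J=EI(Y)-L\,E\sum_k\big(\varphi(Y_k)-\varphi(X_k)\big).$$
The last expectation is finite. It is at least $n\,ND_\varphi(\mathrm{Law}(Y))$, because $X_k$ is independent of $Y_{<k}$. By (5), $V_0^J\le\pi(I)-nL\epsilon$.

Let $J$ increase to $\mathbb Q_+$. Then $V_k^J$ increases to a function $V_k$. As $V_k^J(0)\le V_{k-1}^J(0)\le\dots\le V_0^J$, the limit is finite. It satisfies (4) and is therefore continuous. Monotone convergence gives
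$$V_0\le\pi(I)-nL\epsilon,\qquad V_{k-1}(x_{<k})=E_F\tilde V_k(x_{<k},\cdot),\tag{6}$$
where
$$\tilde V_k(x_{<k},x)=\sup_{y\ge x}\Big[V_k(x_{<k},y)-L\big(\varphi(y)-\varphi(x)\big)\Big].$$
This supremum is finite for some $x$ by (6), and hence for all $x$.

*Step 3: the decomposition.* The function $x\mapsto i_L(x)-\tilde V_k(x_{<k},x)$ is non-decreasing. To see this, consider the two sides of the priority.

- On $[0,M_L]$ we have $i_L=L\varphi$, and $\tilde V_k-L\varphi$ is a supremum over a set that shrinks as $x$ grows.
- For $y\ge x\ge M_L$ we have $L(\varphi(y)-\varphi(x))\ge y-x$, so $\tilde V_k=V_k$ on $[M_L,\infty)$. There $V_k$ has slope at most one and $i_L$ has slope one.

Now define
$$K_k(x_{\le k})=i_L(x_k)-E_Fi_L-\tilde V_k(x_{\le k})+V_{k-1}(x_{<k}).$$
Then $K_k$ is non-decreasing in $x_k$ and $E_FK_k(x_{<k},\cdot)=0$. It grows at most linearly, because $V_k\le\tilde V_k\le\tilde V_k(0)+\sum_{j\le k}x_j$. Moreover,
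$$I=V_0+\sum_k(V_k-V_{k-1})\le V_0+\sum_k\big(i_L(x_k)-E_Fi_L-K_k\big).$$
Together with (6), this yields
$$C_I(x)\ge C_L(x)+\sum_kK_k(x_{\le k})\qquad\text{for all }x\in\mathbb R_+^n.\tag{7}$$

*Step 4: comparison of risks.* Let $X\sim P$ have integrable components. We construct a vector $Y$ with $ND_\chi(\mathrm{Law}(Y))\le ND_\chi(P)$ and
$$A_k:=\sum_{j\le k}r_L(X_j)\ \le_{icx}\ B_k:=\sum_{j\le k}\big(r_L(Y_j)+K_j(Y_{\le j})\big),\qquad k\le n.\tag{8}$$

Suppose that $Y_{<k}$ has been constructed. By Strassen's theorem A.2, on an enlarged space there is a variable $A'$ distributed as $A_{k-1}$ with $E(B_{k-1}\mid A')\ge A'$. Let $G_a=\mathrm{Law}(X_k\mid A_{k-1}=a)$, and let $G_a^+$ have survival function $\max(\bar G_a,\bar F)$. Given $(A',Y_{<k})$, draw $Y_k$ from $G_{A'}^+$. This variable is integrable.

Put $S=B_{k-1}+r_L(Y_k)$. For every $t$,
$$(B_k-t)^+\ge(S-t)^++1_{\{S>t\}}K_k(Y_{\le k}).$$
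Given $(A',Y_{<k})$, both factors in the last term are non-decreasing in $Y_k$. The conditional mean of $K_k$ is non-negative, since $G_a^+$ stochastically dominates $F$. By Chebyshev's covariance inequality, the last term has non-negative expectation.

Given $A'$, the variables $B_{k-1}$ and $Y_k$ are independent. Jensen's inequality, followed by the stochastic dominance of $G_a^+$ over $G_a$, gives
$$E(B_k-t)^+\ge E(S-t)^+\ge E(A'+r_L(Y_k)-t)^+\ge E(A_k-t)^+.$$
This proves (8).

For the distance, note that $WD_\chi(G_a^+,F)\le WD_\chi(G_a,F)$. Applying (3) twice,
$$E\,WD_\chi\big(\mathrm{Law}(Y_k\mid Y_{<k}),F\big)\le E\,WD_\chi(G_{A'},F)\le E\,WD_\chi\big(\mathrm{Law}(X_k\mid X_{<k}),F\big).$$
Thus $\mathrm{Law}(Y)$ belongs to the buyer's ball whenever $P$ does. By (7) and (8), $C_L(X)\le_{icx}C_I(Y)$, which proves part 1.

*Step 5: uniqueness.* For $P=F^n$ the construction gives $Y\sim F^n$, and it works equally well with $K_k/2$ in place of $K_k$. Hence, under $F^n$, we have $C_L\le_{icx}C_I$ and $C_L\le_{icx}(C_L+C_I)/2$. If $I$ is optimal, then $Ev(C_I)=Ev(C_L)<\infty$, and so
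$$Ev\Big(\frac{C_L+C_I}2\Big)\ge\frac{Ev(C_L)+Ev(C_I)}2.$$
Strict convexity forces $C_I=C_L$ almost surely. ∎

**Remark 3.1.** The contortion determines the type of the treaty.

1. For $\varphi=\mathrm{id}$ it is a quota share. For $\varphi(x)=(x-M)^+$ it is a share of the XL cover above $M$.
2. For the contortion (1) with $s>1$ and $1/s\le L<1$, we get $r_L(x)=(1-L)\min(x,x_q)$. This is the usual combination of a quota share and an XL cover.
3. For the same contortion and $0<L<1/s$, the priority is $M_L=x_q(sL)^{-1/(s-1)}$. The largest retention per claim is $(1-1/s)M_L$.

Taking baseline expectations in (7) gives $nL\epsilon\le\pi(I)-E_{F^n}I$. The dominating treaty thus has no larger ambiguity premium than $I$.

Catastrophe claims are often positively dependent. Recall that a random vector is *associated* if any two bounded non-decreasing functions of it are non-negatively correlated (Esary et al. (1967)).

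**Proposition 3.1.** Let $X\sim\hat P$ be associated, with all marginals equal to $F$, and let $\epsilon>0$. Let $\pi(I)$ be the supremum of $EI(Y)$ over all couplings $(X,Y)$ with $E\sum_k|\varphi(Y_k)-\varphi(X_k)|\le n\epsilon$. Then for every $I\in\mathcal I_n$ there is an $L\ge0$ with $C_L(X)\le_{icx}C_I(X)$.

The proof is in the appendix.

**Remark 3.2.** The first inclusion in assumption 3.1 cannot be dropped. Let $n=2$, $\varphi=\mathrm{id}$ and $\epsilon=1/6$, and let $F$ be uniform on $\{0,1\}$. Suppose that $\mathcal M$ contains only the i.i.d. models with marginal in $B_\varphi(\epsilon)$, and that the buyer uses $\mathrm{AV@R}_{1/4}$ under the baseline.

Per-claim treaties have the same premium as under assumption 3.1. By theorem 3.1, their risk is at least $\min_L\mathrm{AV@R}_{1/4}(C_L)=4/3$. The treaty $\min\{1,x_1\vee x_2\}$ has premium $\sup_G\int_0^1(1-G(x)^2)\,dx\le8/9$. Its risk is at most $8/9+1/3<4/3$.

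## 4 Alternative models

We now assume, as in remark 3.2, that the claims are i.i.d. in every model. We show that per-claim treaties remain optimal for exponential disutility, and nearly optimal for the ruin probability. The buyer considers claim distributions in a set $\mathcal A$, and the insurer those in a set $\mathcal B$.

**Assumption 4.1.** The sets $\mathcal A$ and $\mathcal B$ are non-empty, convex and weakly compact, and $\mathcal B$ is uniformly integrable.

Examples are balls for a superlinear contortion and convex hulls of finitely many distributions with finite means. For $i\in\mathcal I_1$ write $r=\mathrm{id}-i$ and $p(i)=\sup_{G\in\mathcal B}E_Gi$. If $\mathcal B$ consists of one distribution with survival function $g(\bar F)$, then $p$ is the distortion premium. For $\gamma>0$ let
$$f(\gamma)=\inf_{i\in\mathcal I_1}\Big\{p(i)+\frac1\gamma\log\sup_{H\in\mathcal A}E_He^{\gamma r}\Big\}.\tag{9}$$
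This problem involves a single claim. The next lemma, proved in the appendix, describes its saddle point. We write $KL$ for relative entropy.

**Lemma 4.1.** Under assumption 4.1, the infimum in (9) is attained, $f$ is finite, continuous and non-decreasing, and
$$f(\gamma)=\max_{Q,\ H\in\mathcal A,\ G\in\mathcal B}\Big\{\int_0^\infty\min(\bar Q,\bar G)\,dx-\frac1\gamma KL(Q\mid H)\Big\}.\tag{10}$$
Let $i$ be any minimizer and $(Q,H,G)$ any maximizer. Put $\zeta=r+p(i)-f(\gamma)$. For $U$ uniform on $(0,1)$, put
$$X=Q^{-1}(U),\qquad Y=G^{-1}(U),\qquad Z=X\wedge Y.$$
Then $dQ=e^{\gamma\zeta}dH$ and $E_Gi=p(i)$, while $r(Z)=r(X)$ and $i(Z)=i(Y)$ almost surely. Moreover,
$$d:=EZ-f(\gamma)=E\zeta(Z)=KL(Q\mid H)/\gamma,$$
and $d>0$ if $f(\gamma)>\inf f$.

**Proposition 4.1.** Let assumption 4.1 hold and let $\mathcal M=\{G^n:G\in\mathcal B\}$. Then
$$\min_{I\in\mathcal I_n}\ \sup_{H\in\mathcal A}\ \frac1\gamma\log E_{H^n}e^{\gamma C_I}=nf(\gamma),$$
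and the minimum is attained by a per-claim treaty.

*Proof.* A minimizer in (9), applied to each claim, has value $nf(\gamma)$. Conversely, let $(X_k,Y_k,Z_k)$ be i.i.d. copies of the triple in lemma 4.1. By (4), $C_I(X)\ge C_I(Z)$ and $EI(Z)\le EI(Y)\le\pi(I)$. Hence $EC_I(X)\ge nEZ_1$. The entropy inequality (15) now gives
$$\frac1\gamma\log E_{H^n}e^{\gamma C_I}\ge nEZ_1-\frac n\gamma KL(Q\mid H)=nf(\gamma).\qquad∎$$

**Ruin probability.** The buyer has initial capital $u\ge0$. In each period she receives the income $c$ and incurs one claim, possibly of size zero.

**Definition 4.1.** A *long-term treaty* is a sequence $I=(I_n)$ of functions $I_n:\mathbb R_+^n\to\mathbb R$ satisfying (4), with $I_0=0$. Here $I_n$ is the total of indemnities minus premiums up to time $n$. The treaty is *acceptable* if $EI_\tau\le0$ for every bounded stopping time $\tau$, whenever the claims are i.i.d. with a distribution in $\mathcal B$.

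Both premiums and indemnities may depend on the whole claims history, and the treaty may be tailored to $u$. The buyer's net loss up to time $n$ is
$$R_n(x)=\sum_{k\le n}(x_k-c)-I_n(x_{\le n}),$$
and it also satisfies (4). Ruin occurs if $R_n>u$ for some $n$. Let $\Psi_I(u)$ be the supremum of the ruin probability over the claim distributions in $\mathcal A$.

The inequality $f(\gamma)\le c$ says that some per-claim treaty has adjustment coefficient at least $\gamma$ throughout $\mathcal A$. The non-degenerate range of incomes is therefore $\inf f<c<\sup f$.

**Theorem 4.1.** Let assumption 4.1 hold and let $\inf f<c<\sup f$. Choose $\gamma$ with $f(\gamma)=c$, and let $i$, $r$ and $G$ be as in lemma 4.1.

1. The per-claim treaty $I_n^*=\sum_{k\le n}(i(x_k)-p(i))$ is acceptable, and $\Psi_{I^*}(u)\le e^{-\gamma u}$.
2. There is a non-negative function $D$, with $D(u)=o(u)$ as $u\to\infty$, such that every acceptable treaty satisfies
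$$\Psi_I(u)\ge e^{-\gamma(u+D(u))}\ge\Psi_{I^*}(u+D(u)),\qquad u\ge0.$$
3. If $\int x\,(r(x)+\log^+x)\,dG(x)<\infty$, then $D$ can be taken constant. This holds in particular if every distribution in $\mathcal B$ has finite variance.

*Proof.* 1. The process $I_n^*$ is a supermartingale for every claim distribution in $\mathcal B$. Its net loss is $\sum_{k\le n}\zeta(x_k)$. The exponential of $\gamma$ times this sum is a supermartingale for every claim distribution in $\mathcal A$. The maximal inequality gives the bound.

2. Let $(U_k,X_k,Y_k,Z_k)$ be i.i.d. copies of the variables in lemma 4.1. Put $\Lambda_n=\sum_{k\le n}\zeta(X_k)$, which equals $\sum_{k\le n}\zeta(Z_k)$ almost surely. We run the treaty on the claims $Z_k$ and stop as soon as ruin has occurred or is certain to occur in the next period:
$$\sigma=\inf\{n\ge0:R_n(Z_{\le n})>u\ \text{ or }\ R_{n+1}(Z_{\le n},0)>u\}.\tag{11}$$
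If $\sigma=0$, then $\Psi_I(u)=1$ and there is nothing to prove. Otherwise $R_n(Z)\le u$ for $n<\sigma$, and $R_\sigma(Z)\le u+Z_\sigma$ on $\{\sigma<\infty\}$.

We may realize $U_k$ as $G(Y_k-)+U_k'\,G(\{Y_k\})$, where the $U_k'$ are i.i.d. uniform and independent of $(Y_k)$. Given $(U_k')$, the time $\sigma\wedge n$ is a bounded stopping time of $(Y_k)$. Acceptability and $Z\le Y$ therefore give $EI_{\sigma\wedge n}(Z)\le EI_{\sigma\wedge n}(Y)\le0$. By Wald's identity,
$$d\,E(\sigma\wedge n)\le ER_{\sigma\wedge n}(Z)\le u+E(Z_\sigma;\,\sigma\le n).\tag{12}$$

Choose $b\ge0$ with $\eta_b:=E(Z_1-b)^+<d$. The last term in (12) is at most
$$b+E\sum_{k\le\sigma\wedge n}(Z_k-b)^+=b+\eta_bE(\sigma\wedge n).$$
Hence $E\sigma\le(u+b)/(d-\eta_b)<\infty$.

Now change the measure so that the $U_k$ are i.i.d. with density $\exp(-\gamma\zeta\circ Q^{-1})$. Under the new measure, the $X_k$ are i.i.d. with distribution $H\in\mathcal A$, and the event $\{\sigma<\infty\}$ has probability $Ee^{-\gamma\Lambda_\sigma}$. On this event the claims $X_k$ cause ruin, since $X\ge Z$. Thus
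$$\Psi_I(u)\ge Ee^{-\gamma\Lambda_\sigma}=:e^{-\gamma w}.$$
By Jensen's inequality and Wald's identity,
$$w\le E\Lambda_\sigma=d\,E\sigma\le\frac{d(u+b)}{d-\eta_b}.$$
As $\eta_b\to0$ for $b\to\infty$, the function $D(u)=\inf_b\,d(u+b)/(d-\eta_b)-u$ is $o(u)$.

3. Fix $b$ as above and put $W_n=\Lambda_n-w$, so that $Ee^{-\gamma W_\sigma}=1$. Letting $n\to\infty$ in (12) gives
$$w+EW_\sigma\le u+EZ_\sigma.\tag{13}$$
The treaty can arrange for ruin to occur at an exceptionally large claim, so $EZ_\sigma$ need not be bounded. We show that $EZ_\sigma-EW_\sigma^+$ is bounded above, by splitting according to the sign of $W_{\sigma-1}$.

*Case 1: $W_{\sigma-1}\ge0$.* Let $N$ be the number of $k\le\sigma$ with $W_{k-1}\ge0$. Summing the inequalities
$$W_k^+-W_{k-1}^+\ge1_{\{W_{k-1}\ge0\}}\zeta(Z_k)$$
over $k\le\sigma$ gives $EW_\sigma^+\ge d\,EN$. Therefore
$$E(Z_\sigma;\,W_{\sigma-1}\ge0)\le b+E\sum_{k\le\sigma}1_{\{W_{k-1}\ge0\}}(Z_k-b)^+=b+\eta_bEN\le b+EW_\sigma^+.$$

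*Case 2: $W_{\sigma-1}<0$.* Put $\ell(z)=\zeta(z)^++\gamma^{-1}\log^+z$. If $Z_k>e^{-\gamma W_k}$, then $W_{k-1}>-\ell(Z_k)$. Hence
$$Z_\sigma1_{\{W_{\sigma-1}<0\}}\le e^{-\gamma W_\sigma}+\sum_{k\ge1}Z_k1_{\{-\ell(Z_k)<W_{k-1}<0\}}.$$
The random walk $\Lambda$ has drift $d>0$ and is transient, so $\kappa=\sum_{n\ge0}\mathbb P(|\Lambda_n|\le1)$ is finite. By the strong Markov property, its expected number of visits to any interval of length $l$ is at most $\kappa(1+l)$. Since $Z_k$ is independent of $W_{k-1}$,
$$E(Z_\sigma;\,W_{\sigma-1}<0)\le1+\kappa E\big[Z_1(1+\ell(Z_1))\big].$$
The right side is finite by the moment condition and $Z_1\le Y_1$.

Insert both bounds into (13) and use $EW_\sigma^-\le\gamma^{-1}Ee^{-\gamma W_\sigma}=\gamma^{-1}$. We obtain
$$w\le u+b+1+\gamma^{-1}+\kappa E\big[Z_1(1+\ell(Z_1))\big].$$
The constant added to $u$ depends neither on $u$ nor on the treaty. ∎

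For contorted balls, theorem 3.1 identifies the treaty. Let $\bar\mu(t)$ be the supremum of the mean over $B_\varphi(t)$, so that $\bar\mu(\epsilon)$ is the premium for full cover.

**Corollary 4.1.** Let $F$ have no finite exponential moment, and let $\int x\log^+x\,dF<\infty$. Let $\varphi$ be superlinear, $\mathcal A=B_\varphi(\delta)$, $\mathcal B=B_\varphi(\epsilon)$ and $\bar\mu(\delta)<c<\bar\mu(\epsilon)$. Then there are $\gamma>0$, $L>0$ and $D<\infty$ such that the treaty $I_n^*=\sum_{k\le n}(i_L(x_k)-p_L)$ is acceptable and
$$\Psi_{I^*}(u+D)\le e^{-\gamma(u+D)}\le\Psi_I(u)$$
for all $u\ge0$ and all acceptable treaties $I$.

*Proof.* Assumption 4.1 was verified in section 2. We check that $\inf f<c<\sup f$.

For $L>0$ we have $0\le r_L\le M_L<\infty$. If $H\in\mathcal A$, the distribution with survival function $\max(\bar H,\bar F)$ also lies in $\mathcal A$, so $E_Hr_L+E_Fi_L\le\bar\mu(\delta)$. Hoeffding's lemma gives
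$$f(\gamma)\le\bar\mu(\delta)+L\epsilon+\gamma M_L^2/8,$$
and hence $\inf f<c$. Next, take $H=F$ in (10) and let $Q$ be $F$ conditioned on $(b,\infty)$. Letting $\gamma\to\infty$ and then $b\to\infty$ gives $\sup f\ge\bar\mu(\epsilon)>c$.

Choose $\gamma$ with $f(\gamma)=c$. Apply theorem 3.1, with $n=1$ and $\rho=\gamma^{-1}\log Ee^{\gamma(\cdot)}$, to a minimizer in (9). We obtain an $L$ with
$$p_L+\frac1\gamma\log\sup_{H\in\mathcal A}E_He^{\gamma r_L}\le f(\gamma).$$
Since $p(i_L)\le p_L$, the function $i_L$ is a minimizer and $p(i_L)=p_L$. As $F$ has no exponential moment, $L>0$, and so $r_L$ is bounded.

By lemma 4.1, $E_Gi_L=p_L$, that is,
$$L\epsilon=\int\min\{1,L\varphi'\}(\bar G-\bar F)\,dx\le\int L\varphi'\,|\bar G-\bar F|\,dx\le L\epsilon.$$
Hence $\bar G=\bar F$ almost everywhere on the half-line $\{L\varphi'>1\}$. The moment condition in theorem 4.1 follows. ∎

Without a contortion the insurer's ball is not uniformly integrable, and the outcome is very different.

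**Proposition 4.2.** Let $\bar F$ be regularly varying with index $-1/\xi$, where $0<\xi<1$. Let $\mathcal B=B_{\mathrm{id}}(\epsilon)$ and $\mu<c<\mu+\epsilon$. There are $\kappa>0$ and $u_0$ such that, for $u\ge u_0$, every acceptable treaty has ruin probability at least $\kappa u\bar F(u)$ under $F$.

With no cover at all, the ruin probability is asymptotic to $(c-\mu)^{-1}\int_u^\infty\bar F\,dx$ (Veraverbeke (1977)). This is of the same order $u\bar F(u)$.

*Proof.* Put $d=\mu+\epsilon-c$ and $y=2\epsilon u/d$. Let $F_0$ and $F_1$ be $F$ conditioned on $[0,y]$ and on $(y,\infty)$. For large $y$, choose $\lambda\in(\bar F(y),1)$ so that $G=(1-\lambda)F_0+\lambda F_1$ has mean $\mu+\epsilon$. As $G$ stochastically dominates $F$, it belongs to $\mathcal B$.

By Karamata's theorem, the mean of $F_1$ is asymptotic to $y/(1-\xi)$. Thus $\lambda y\to\epsilon(1-\xi)$, and $\lambda\le\epsilon/y$ for large $y$. Fix $a\in(1,1/\xi)$. The same theorem gives a constant $C$ with $\int x^a\,dF_1\le(Cy)^a$ for large $y$.

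Let the claims $Z_k$ be i.i.d. with distribution $G$, and define $\sigma$ by (11). Again we may assume $\sigma\ge1$. Let $\tau$ be the time of the first claim above $y$, and put $\eta=\mathbb P(\sigma\le\tau)$. Then
$$\lambda E(\sigma\wedge\tau)=\mathbb P(\tau\le\sigma)\ge1-\eta.$$
On $\{\sigma\le\tau\}$ we have $Z_\sigma\le Z_\tau$, and $Z_\tau\sim F_1$. Apply acceptability at $\sigma\wedge\tau\wedge n$, as in (12), and let $n\to\infty$. Hölder's inequality gives
$$\frac{d(1-\eta)y}{\epsilon}\le d\,E(\sigma\wedge\tau)\le u+E(Z_\tau;\,\sigma\le\tau)\le\frac{dy}{2\epsilon}+Cy\,\eta^{1-1/a}.$$
Hence $\eta\ge\eta_0$ for some $\eta_0>0$ that depends neither on $u$ nor on the treaty.

The density $dF/dG$ is at least one on $[0,y]$ and equals $\bar F(y)/\lambda$ on $(y,\infty)$. Under $F$, the event $\{\sigma\le\tau<\infty\}$ therefore has probability at least
$$\eta_0\bar F(y)/\lambda\ge\eta_0\,y\bar F(y)/\epsilon.$$
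This event implies ruin. Since $y/u$ is constant, regular variation completes the proof. ∎

## 5 Numerical example

We take the contortion (1) with $s=2$ and $x_q=1$, and the shape parameter $\xi=0.45$. These values of $s$ and $\xi$ are the ones Birghila and Pflug (2019) use for tornado losses. The remaining inputs are illustrative. In each period a Pareto claim occurs with probability $\lambda=0.1$, so that
$$\bar F(x)=\lambda\min(1,x^{-1/\xi}),\qquad \mu=\frac{\lambda}{1-\xi}\approx0.182.$$
The radii are $\delta=0$ and $\epsilon=0.1$. Full cover costs $\mu+\epsilon$ per period, and we assume $\mu<c<\mu+\epsilon$. Put
$$\theta=\log\frac{(\lambda+\epsilon)(1-\lambda)}{\lambda(1-\lambda-\epsilon)}\approx0.8109,\qquad k=(\lambda+\epsilon)\theta-\log(1-\lambda+\lambda e^\theta)\approx0.0444.$$
Provided that the resulting $L$ is at least $1/2$, the constants in corollary 4.1 are
$$\gamma=\frac{k}{\mu+\epsilon-c},\qquad L=1-\frac\theta\gamma.$$

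To verify this, note that $r_L(x)=(1-L)\min(x,1)$. Inserting $i_L$ into (9) gives $f(\gamma)\le\mu+\epsilon-k/\gamma=c$. For the reverse inequality, use (10) with $H=F$. Let $Q$ be the baseline with claim probability $\lambda+\epsilon$, and let $\bar G=\bar F+\epsilon1_{[0,1)}$. This triple has value $c$.

**Table 1.** Optimal ruin exponent, largest retention per claim, and a capital sufficient for a ruin probability of at most 0.5%.

| $c-\mu$ | $\gamma$ | $1-L$ | capital |
|---|---|---|---|
| 0.080 | 2.220 | 0.365 | 2.39 |
| 0.090 | 4.440 | 0.183 | 1.20 |
| 0.095 | 8.881 | 0.091 | 0.60 |

With $s=1$ and the same radius, full cover has the same price. Yet by proposition 4.2, every acceptable treaty then leaves a ruin probability of order at least $u^{-11/9}$.

## 6 Conclusion

Per-claim cover can be derived from model ambiguity. If the insurer charges the worst-case expectation over a nested contorted Wasserstein ball around an i.i.d. baseline, a one-parameter family of XL-type treaties dominates all no-sabotage treaties. The contortion then fixes the shape of the contract.

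If the insurer doubts only a constant claim distribution, this preference-free statement fails. Under the assumptions of section 4, however, per-claim treaties are still exactly optimal for exponential disutility, and they attain the best ruin exponent. With an additional moment condition, they are optimal for ruin up to bounded capital.

Theorem 3.1 does not cover proportional loadings or premium budgets, and theorem 4.1 is a discrete-time result. We leave open which other ambiguity sets lead to preference-free optimality of per-claim treaties.

## Appendix

*Proof of proposition 3.1.* The premium is finite, non-decreasing and concave in $\epsilon$. As in step 1 of the proof of theorem 3.1, there is an $L\ge0$ with
$$EI(Y)-L\,E\sum_k|\varphi(Y_k)-\varphi(X_k)|\le\pi(I)-nL\epsilon$$
for all couplings of finite cost. Take $Y=X\vee z$, with $z$ chosen optimally from a finite subset of $\mathbb Q_+^n$ containing $0$, and let the subset increase to $\mathbb Q_+^n$. This gives $E\tilde I(X)\le\pi(I)-nL\epsilon$, where
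$$\tilde I(x)=\sup_{y\ge x}\Big[I(y)-L\sum_k\big(\varphi(y_k)-\varphi(x_k)\big)\Big]\ge I(x).$$
Replacing $y$ by $y\vee x$ shows that $\tilde I(0)\le\tilde I(x)$. Also $\tilde I(x)\le\tilde I(0)+L\sum_k\varphi(x_k)$. So $\tilde I$ is finite everywhere.

The function $K(x)=\sum_ki_L(x_k)-\tilde I(x)$ is non-decreasing in each coordinate, by the argument of step 3. Indeed, $\tilde I-L\varphi(x_k)$ is non-increasing in $x_k$, and for $x_k\ge M_L$ the supremum may be restricted to $y_k=x_k$. Moreover, $K(X)$ is integrable and
$$C_I\ge C_L+K-EK(X).$$
By association and truncation, for every $t$,
$$E(C_I-t)^+\ge E(C_L-t)^++\mathrm{Cov}\big(1_{\{C_L>t\}},K\big)\ge E(C_L-t)^+.\qquad∎$$

*Proof of lemma 4.1.* Let $\Theta$ be the set of triples $(Q,H,G)$ with $H\in\mathcal A$, $G\in\mathcal B$ and $KL(Q\mid H)<\infty$. Let $\Theta_0$ be the convex subset on which $Q$ has bounded support. Put
$$\Phi(i;Q,H,G)=E_Qr+E_Gi-\frac1\gamma KL(Q\mid H).$$

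The set $\mathcal I_1$ is convex and compact for locally uniform convergence. On $\mathcal I_1\times\Theta_0$, the function $\Phi$ is finite, continuous and affine in $i$, and concave in the triple. Its supremum over $\Theta_0$, and also over $\Theta$, is the objective in (9). This follows from (15) and the choice $dQ\propto e^{\gamma r}1_{[0,b]}\,dH$ with $b\to\infty$. The objective is thus lower semicontinuous and attains its minimum. Furthermore,
$$\min_{i\in\mathcal I_1}(E_Qr+E_Gi)=\min_{i\in\mathcal I_1}\int\big[(1-i')\bar Q+i'\bar G\big]dx=\int\min(\bar Q,\bar G)\,dx=:m(Q,G).$$
Theorem A.1 gives (10) with a supremum over $\Theta_0$. By weak duality the supremum over $\Theta$ is the same.

The means in $\mathcal B$ are bounded, so $m$ is bounded and $0\le f\le\sup m$. By (10), $f$ is non-decreasing in $\gamma$ and convex in $1/\gamma$. It is therefore continuous.

Along a maximizing sequence, $KL(Q\mid H)$ is bounded. By (15), for $t>0$,
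$$t\,\bar Q(b)\le KL(Q\mid H)+\log\big(1+e^t\bar H(b)\big).$$
Since $\mathcal A$ is tight, so are the distributions $Q$, and a subsequence of the triples converges weakly. Uniform integrability of $\mathcal B$ makes $m$ weakly continuous, and $KL$ is lower semicontinuous. The supremum is thus attained.

For a minimizer and a maximizer,
$$f(\gamma)=m(Q,G)-\frac1\gamma KL(Q\mid H)\le\Phi(i;Q,H,G)\le p(i)+\frac1\gamma\log E_He^{\gamma r}\le f(\gamma).\tag{14}$$
Equality holds throughout. The last two equalities give $E_Gi=p(i)$ and $dQ=e^{\gamma\zeta}dH$. Equality in the first inequality reads
$$Er(Z)+Ei(Z)=EZ=m(Q,G)=Er(X)+Ei(Y).$$
Since $r(Z)\le r(X)$ and $i(Z)\le i(Y)$, both hold with equality almost surely. The formulas for $d$ follow. If $d=0$, the same triple in (10) shows that $f(\gamma')\ge f(\gamma)$ for every $\gamma'$. ∎

**Results used from the literature.**

**Theorem A.1** (Fan (1953)). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_{\mathcal X}\Phi$.

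**Theorem A.2** (Strassen (1965); Shaked and Shanthikumar (2007), theorem 4.A.5). Integrable random variables satisfy $A\le_{icx}B$ if and only if their distributions admit a coupling with $E(B\mid A)\ge A$.

**Relative entropy** (Dupuis and Ellis (1997), section 1.4). The function $KL(Q\mid H)$ is jointly convex and weakly lower semicontinuous. If it is finite and $h\ge0$ is measurable, then
$$E_Qh-KL(Q\mid H)\le\log E_He^h.\tag{15}$$
When the right side is finite, equality holds exactly for $dQ\propto e^h\,dH$.
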